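# A Short Proof of the Regret Bound for Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Xiao's regret bound for the regularized dual averaging (RDA) method. The setting is the original one: convex losses with bounded subgradients, a convex regularization term, and a strongly convex auxiliary function with nondecreasing weights. The auxiliary function shares a minimizer with the regularization term and is normalized to be nonnegative. We observe that each RDA iterate minimizes the slack in a linearized form of the bound. One completed square then shows that this slack, less the regularization term, never decreases along the iterates. The proof gives the exact original bound, for any norm and any convexity parameter, without conjugate functions, Bregman divergences or a regret decomposition. The convergence rate for stochastic learning follows by taking expectations.

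## 1 Introduction

The RDA method of Xiao [1] extends Nesterov's dual averaging [3] to objectives that consist of a loss and a regularization term $\Psi$. It linearizes the losses but keeps $\Psi$ intact, which is why it can produce sparse iterates under $\ell_1$-regularization. The main theorem of [1] bounds its regret. The original proof [2] relies on the smoothness of conjugate-type functions. Later primal analyses [5, 6, 7, 8] first decompose the regret, then estimate the resulting stability terms, and then adapt the outcome to the regularization term.

In this paper, we replace these stages by the monotonicity of one scalar sequence. Apart from definitions, the only fact needed from convex analysis is that a strongly convex function grows quadratically away from its minimizer, and we include its proof. The ingredients are classical, and the contribution is their shorter arrangement; Section 4 gives the comparison and the credits. We begin with the two problems to which the bound applies.

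### 1.1 Regularized stochastic learning

Let $\Psi$ be a closed convex function on $\mathbb R^n$ with nonempty domain $W$. The stochastic problem is

$$
\underset{w\in W}{\text{minimize}}\quad \phi(w)\triangleq \mathbf E_z f(w,z)+\Psi(w), \tag{1}
$$

where $f(\cdot,z)$ is convex and the expectation is finite on $W$. The algorithm sees independent samples $z_1,z_2,\ldots$ of $z$, and we write $f_t=f(\cdot,z_t)$.

### 1.2 Regularized online optimization

In the online problem, $f_1,f_2,\ldots$ are arbitrary convex functions, finite on $W$, and $w_t$ must be chosen before $f_t$ is known. The regret against $w\in W$ is

$$
R_t(w)\triangleq\sum_{\tau=1}^t\bigl(f_\tau(w_\tau)+\Psi(w_\tau)-f_\tau(w)-\Psi(w)\bigr). \tag{2}
$$

## 2 Regularized dual averaging method

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. A function $F:W\to\mathbb R$ has *modulus* $\mu\ge0$ if, for all $w,u\in W$ and $\alpha\in(0,1)$,

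$$
F(\alpha w+(1-\alpha)u)\le \alpha F(w)+(1-\alpha)F(u)-\frac\mu2\alpha(1-\alpha)\|w-u\|^2 .
$$

When $u$ minimizes $F$, the left side is at least $F(u)$. Subtracting $F(u)$, dividing by $\alpha$ and letting $\alpha\to0$ gives

$$
F(w)\ge F(u)+\frac\mu2\|w-u\|^2\qquad\text{for all } w\in W. \tag{3}
$$

Let $\Psi$ have modulus $\sigma\ge0$. The method of [1] is the following.

---

**Algorithm 1** (RDA)

**input:**

- a function $h:W\to[0,\infty)$ of modulus 1, whose minimizer $w_1$ also minimizes $\Psi$;
- a fixed sequence $0\le\beta_1\le\beta_2\le\cdots$.

**for** $t=1,2,3,\ldots$ **do**

1. Choose $g_t\in\partial f_t(w_t)$.
2. Set $\bar g_t=\frac1t(g_1+\cdots+g_t)$.
3. Set

$$
w_{t+1}=\arg\min_{w\in W}\Bigl\{\langle\bar g_t,w\rangle+\Psi(w)+\frac{\beta_t}{t}h(w)\Bigr\}. \tag{4}
$$

**end for**

---

The condition $h\ge0$ is a normalization, since adding a constant to $h$ does not affect the iterates. It is not written out in [1], but the bound stated there needs it; see the remarks after Theorem 1.

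## 3 Regret bounds and convergence rates

Let $\beta_0>0$ be arbitrary; it may exceed $\beta_1$. Put $\mu_t=\sigma t+\beta_t$ for $t\ge0$. These numbers are the denominators in the bound, and we assume that they are positive. For constants $D$ and $L$, define as in [1]

$$
\Delta_t\triangleq(\beta_0-\beta_1)h(w_2)+\beta_tD^2+\frac{L^2}{2}\sum_{\tau=0}^{t-1}\frac1{\mu_\tau},
\qquad
\mathcal F_D\triangleq\{w\in W\mid h(w)\le D^2\}.
$$

**Theorem 1** (Xiao [1]). *Suppose that the subgradients in Algorithm 1 satisfy $\|g_\tau\|_*\le L$ for all $\tau$. Then*

$$
R_t(w)\le\Delta_t\qquad\text{for all } t\ge1 \text{ and } w\in\mathcal F_D .
$$

**Proof.** Let $h_0=\beta_0h$, and let $h_t=\beta_th+(\beta_0-\beta_1)h(w_2)$ for $t\ge1$. Then $h_t(w_{t+1})\ge h_{t-1}(w_{t+1})$. This is an equality for $t=1$, and it follows from $\beta_t\ge\beta_{t-1}$ and $h\ge0$ for $t\ge2$.

For $t\ge0$ and $w\in W$, define the *slack*

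$$
S_t(w)\triangleq h_t(w)+\sum_{\tau=1}^t\Bigl(\frac{\|g_\tau\|_*^2}{2\mu_{\tau-1}}+\langle g_\tau,w-w_\tau\rangle+\Psi(w)-\Psi(w_\tau)\Bigr). \tag{5}
$$

Since $\langle g_\tau,w-w_\tau\rangle\le f_\tau(w)-f_\tau(w_\tau)$, we have $S_t(w)\le\Delta_t-R_t(w)$ for $t\ge1$ and $w\in\mathcal F_D$. It therefore suffices to show that $S_t\ge0$.

The function $S_t$ has modulus $\mu_t$ and is minimized at $w_{t+1}$. Indeed, $S_0=\beta_0h$, and for $t\ge1$ it is $t$ times the objective in (4), plus a constant. For $t\ge1$, write $d=w_{t+1}-w_t$. Using (5), and then (3) for $S_{t-1}$, we get

$$
\begin{aligned}
S_t(w_{t+1})-\Psi(w_{t+1})
&\ge S_{t-1}(w_{t+1})-\Psi(w_t)+\langle g_t,d\rangle+\frac{\|g_t\|_*^2}{2\mu_{t-1}}\\
&\ge S_{t-1}(w_t)-\Psi(w_t)+\frac{\mu_{t-1}}2\|d\|^2-\|g_t\|_*\|d\|+\frac{\|g_t\|_*^2}{2\mu_{t-1}} .
\end{aligned} \tag{6}
$$

The last three terms add up to $(\mu_{t-1}\|d\|-\|g_t\|_*)^2/(2\mu_{t-1})\ge0$. Hence the sequence $S_t(w_{t+1})-\Psi(w_{t+1})$ is nondecreasing. Comparing with its value at $t=0$ gives

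$$
\min_W S_t=S_t(w_{t+1})\ge\beta_0h(w_1)+\Psi(w_{t+1})-\Psi(w_1)\ge0, \tag{7}
$$

because $h\ge0$ and $w_1$ minimizes $\Psi$. $\square$

We make two remarks on the statement. Both use $n=1$, $\Psi=0$, $f_t(w)=-w$, $L=1$ and $\beta_t=1$ for all $t\ge0$.

- *The bound can be attained.* For $h(w)=w^2/2$ we have $w_t=t-1$. With $w=t$ and $D^2=t^2/2$, both $R_t(w)$ and $\Delta_t$ equal $t(t+1)/2$.
- *The normalization cannot be dropped.* For $h(w)=(w^2-1)/2$ and $D=1/2$ we have $1\in\mathcal F_D$, but $R_1(1)=1>3/4=\Delta_1$.

To specialize the theorem, we use one more instance of (3). Applying it to $S_t$ with $w=w_1$, and writing $r=\|w_{t+1}-w_1\|$, gives

$$
0\le t\bigl(\Psi(w_{t+1})-\Psi(w_1)\bigr)+\beta_t\bigl(h(w_{t+1})-h(w_1)\bigr)\le t\|\bar g_t\|_*\,r-\frac{\mu_t}{2}r^2\le\frac{t^2\|\bar g_t\|_*^2}{2\mu_t}. \tag{8}
$$

The $O(\sqrt t)$ and $O(\ln t)$ bounds of [1] now follow from suitable choices of the weights.

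- *Square-root weights.* Let $\sigma=0$, $\beta_0=\gamma>0$ and $\beta_t=\gamma\sqrt t$ for $t\ge1$. Since $1+\sum_{\tau=1}^{t-1}\tau^{-1/2}\le2\sqrt t$,
$$
\Delta_t\le\Bigl(\gamma D^2+\frac{L^2}{\gamma}\Bigr)\sqrt t .
$$
For $\gamma=L/D$, the right side is $2LD\sqrt t$.

- *Constant weights.* Let $\sigma>0$ and $\beta_t=\sigma$ for $t\ge0$. Then
$$
\Delta_t\le\sigma D^2+\frac{L^2}{2\sigma}(1+\ln t).
$$

- *Zero weights.* Let $\sigma>0$, $\beta_0=\sigma$, $\beta_t=0$ for $t\ge1$, and $h=(\Psi-\Psi(w_1))/\sigma$. Inequality (8) with $t=1$ gives $\sigma h(w_2)\le L^2/(2\sigma)$. Therefore
$$
\Delta_t\le\frac{L^2}{2\sigma}\Bigl(2+\sum_{\tau=1}^{t-1}\frac1\tau\Bigr)\le\frac{L^2}{2\sigma}(3+\ln t).
$$

We turn to problem (1). When $\beta_0\ne\beta_1$, the quantity $\Delta_t$ depends on the first sample through $w_2$, so we state the rate in terms of its expectation. When $\beta_0=\beta_1$, it is deterministic.

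**Theorem 2** (Xiao [1]). *Let $w^\star\in\mathcal F_D$ solve (1). Suppose that the subgradients are chosen measurably, and that $\mathbf E_z\|g(z)\|_*^2\le L^2$ for every $w\in W$ and every measurable choice $g(z)\in\partial f(w,z)$. Then, for all $t\ge1$, the average $\bar w_t=\frac1t\sum_{\tau=1}^tw_\tau$ satisfies*

$$
\mathbf E\,\phi(\bar w_t)-\phi(w^\star)\le\frac{\mathbf E\,\Delta_t}{t}.
$$

**Proof.** The derivation of (7) used no bound on the subgradients. Thus $S_t(w^\star)\ge0$ on every sample path, that is,

$$
\sum_{\tau=1}^t\bigl(\langle g_\tau,w_\tau-w^\star\rangle+\Psi(w_\tau)-\Psi(w^\star)\bigr)\le h_t(w^\star)+\sum_{\tau=1}^t\frac{\|g_\tau\|_*^2}{2\mu_{\tau-1}} . \tag{9}
$$

The iterate $w_\tau$ depends only on $z_1,\ldots,z_{\tau-1}$, so $\mathbf E\|g_\tau\|_*^2\le L^2$.

Every term in (9) has an expectation in $(-\infty,\infty]$. Indeed, (8) gives $\|w_{\tau+1}-w_1\|\le2\tau\|\bar g_\tau\|_*/\mu_\tau$, so the iterates are square integrable. The function $\Psi$ is bounded below. The term $(\beta_0-\beta_1)h(w_2)$ is integrable by (8) if $\beta_1>0$, and it is nonnegative otherwise.

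The expectation of the right side of (9) is at most $\mathbf E\,\Delta_t$. By the subgradient inequality, the $\tau$-th summand on the left has conditional expectation at least $\phi(w_\tau)-\phi(w^\star)$, given $z_1,\ldots,z_{\tau-1}$. Dividing by $t$ and using the convexity of $\phi$ finishes the proof. $\square$

## 4 Related work

The proof in [2] follows Nesterov [3]. It bounds the regret by a gap function, compares two conjugate-type functions, and uses the Lipschitz continuity of the gradient of one of them. Orabona, Crammer and Cesa-Bianchi [4, Lemma 1] give a more compact dual argument for time-varying regularizers. It rests on the duality between strong convexity and smoothness, the formula for the gradient of a conjugate, and the Fenchel–Young inequality. Their composite bound [4, Corollary 1] is stated for an iterate $w_t$ computed with $t$ copies of $\Psi$, whereas RDA uses $t-1$ copies. Our proof needs no duality theory, and subtracting $\Psi(w_{t+1})$ in (6) absorbs this offset.

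The closest earlier proofs are primal, and they treat RDA as an instance of follow-the-regularized-leader (FTRL). McMahan [5] combines the Strong FTRL Lemma with a convex-analytic bound on its stability terms. Orabona [6, Chapter 7] proceeds similarly from an exact regret identity. Zhou, Portella, Schmidt and Harvey [7, Appendix D] reach RDA through a composite version of the Strong FTRL Lemma. Joulani, György and Szepesvári [8] split off the regret of a learner that looks one step ahead, bound it using generalized Bregman divergences, and then treat composite objectives. Their framework also permits nonmonotone regularizers, as required when $\beta_0>\beta_1$.

These primal analyses cover many more algorithms than ours. When specialized to RDA and expanded, they rest on essentially the same elementary estimates, namely quadratic growth and a completed square. Our saving lies in the intermediate statements. The function (5) is both the objective that the algorithm minimizes and the quantity whose sign decides the theorem. As a result, no regret decomposition has to be proved, no stability terms have to be introduced, and no reduction from composite to ordinary losses is needed. The two inequalities in (6) cover every round, including the first, which is responsible for the term $(\beta_0-\beta_1)h(w_2)$.

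The idea of following the minimum of an accumulated model from one step to the next is not new. It underlies Nesterov's estimate sequences [9], their relaxed form in Nesterov and Shikhman [10], and the dual averaging analysis of Lu, Freund and Nesterov [11]. In online learning, it appears in the be-the-leader induction of Kalai and Vempala [12]. Our proof applies this idea to the slack in Xiao's bound.
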